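# On the Possible Weight Distributions of Correctable Errors for Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight distributions of the correctable errors (coset leaders) of binary linear codes are characterized up to a translation, an arbitrarily small error, and a constant factor in the covering radius. An explicit quantity $\kappa(p)$ is attached to every finite probability vector $p$ with positive entries. The least covering radius with which codes of minimum distance at least $d$ approximate a translate of $p$ arbitrarily well is shown to be $\Theta(\kappa(p)+d)$, when the length is unrestricted. The lower bound is an isoperimetric inequality valid for every binary linear code. It implies that the distribution for a code of covering radius $\rho$ is unimodal within a factor $6\sqrt\rho$. The order $\sqrt\rho$ is best possible, and there can be $\Omega(\rho)$ peaks. Every $p$ is also approximated by codes meeting the Gilbert–Varshamov bound at a small enough relative distance. Finally, for fixed $m$, the possible growth exponents of the numbers of correctable errors of weight at most $1,\dots,m$ are determined exactly for the class of all codes with $d\ge3$. Plünnecke's inequalities and monotonicity are the only constraints.

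## I. Introduction

A minimum distance decoder for a binary linear $[n,k,d]$ code $C$ corrects exactly one error pattern in each coset. Let $E_i^0(C)$ and $E_i^1(C)$ be the sets of correctable and uncorrectable errors of weight $i$, and put
$$a_i=|E_i^0(C)|=\binom ni-|E_i^1(C)|.$$
The numbers $a_i$ determine the error probability of maximum likelihood decoding on every binary symmetric channel. They are positive exactly up to the covering radius $\rho$.

If ties are broken lexicographically, the correctable errors have a monotone structure [14], so $a_i/\binom ni$ is nonincreasing. Helleseth, Kløve, and Levenshtein [8] used this structure to bound $|E_i^1(C)|$ from above. Yasunaga and Fujiwara [19] obtained a lower bound at weight $\lceil d/2\rceil$, under a condition on the number of light codewords, and asked for good lower bounds at larger weights. The whole sequence $(a_i)$ is known only for particular codes, such as the triple-error-correcting BCH codes [3].

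This paper asks which sequences $(a_i)$ occur. The answer delimits what any relation among these numbers can say if it is to hold for all linear codes. For erasures there is a strong restriction. The correctable erasure patterns are the independent sets of a matroid, so their numbers form a log-concave sequence [1]. We show that errors behave quite differently.

First, we prove a lower bound on each $a_i$ in terms of the numbers of lighter and heavier cosets (Theorem 1). It involves the covering radius, and the length does not appear in it.

Second, we prove a converse (Theorem 2). Every probability vector that satisfies the bound for some $\rho$, and has at most $\rho+1$ entries, is a limit of translated coset weight distributions of codes with covering radius $O(\rho+d)$ and minimum distance at least $d$. This settles, up to constants, how far $(a_i)$ can be from unimodal (Corollary 1). Every shape is also approximated by codes on the Gilbert–Varshamov bound, provided that the relative distance is small enough (Theorem 3).

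Third, for a fixed number of weights and the class of codes with $d\geq3$, we determine exactly the possible exponents $\log_n(a_0+\dots+a_i)$ as $n\to\infty$ (Theorem 4).

The closest earlier results concern graphs and sumsets, since $(a_i)$ is the distance sequence of a Cayley graph of $\mathbb F_2^{n-k}$ with diameter $\rho$. Babai and Szegedy [2] proved vertex expansion of order $1/\rho$ for all vertex-transitive graphs. Harper's theorem [7], applied in $\mathbb F_2^n$, gives order $1/\sqrt n$. Theorem 1 gives order $1/\sqrt\rho$. Shearer and Watkins [18] found vertex-transitive graphs whose distance sequences are not unimodal. Ruzsa [17] determined how large $|3A|$ can be in terms of $|A|$ and $|2A|$, which corresponds to three weights in Theorem 4. We know of no earlier characterization of either kind given here for an arbitrary number of weights.

Section II collects definitions and cited inequalities. Section III proves the bound, and Section IV constructs codes attaining it. Section V treats the exponents.

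## II. Coset Weights and Sumsets

Let $C$ be a binary linear code with $1\le k<n$ and a parity check matrix $H$ of full rank. Let $G=\mathbb F_2^{n-k}$, and let $S\subseteq G$ consist of $0$ and the columns of $H$. Write $jS$ for the set of sums of $j$ elements of $S$, with $0S=\{0\}$. The minimum weight in the coset with syndrome $x$ is
$$\|x\|=\min\{j:x\in jS\}.$$
Thus $\rho S=G$, and the number of correctable errors of weight at most $i$ is
$$V_i=a_0+\dots+a_i=|iS|.$$
Conversely, any spanning subset $S\ni0$ of a binary vector space defines a code, whose parity check columns are the nonzero elements of $S$. This code has no words of weight one or two.

Let $\mu$ be the uniform probability measure on $G$, and let $W=\|x\|$ for a uniformly random $x$. Then $\Pr[W=i]=a_i/2^{n-k}$. A function $f:G\to\mathbb Z$ is *Lipschitz* with respect to $S$ if $|f(x+s)-f(x)|\le1$ for all $x\in G$ and $s\in S$.

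Throughout, $p=(p_0,\dots,p_m)$ is a probability vector with $m\ge1$ and positive entries. For $0<i<m$ put
$$u_i=\min\Big\{\sum_{j<i}p_j,\ \sum_{j>i}p_j\Big\},\qquad L_i=\ln\frac1{u_i},\qquad g_i=\ln\Big(1+\frac{p_i}{u_i}\Big),$$
and define
$$\kappa(p)=\max\Big\{m,\ \max_{0<i<m}\Big(\frac{L_i}{g_i}+\frac{L_i}{g_i^2}\Big)\Big\}.$$
For $m=1$ this means $\kappa(p)=1$. We say that $C$ *$\varepsilon$-realizes* $p$ if, for some integer $s$, the law of $W-s$ is within total variation distance $\varepsilon$ of $p$.

We use the following known inequalities.

*Plünnecke's inequality* [16], [17]. Let $A,B$ be finite nonempty subsets of an abelian group, let $1\le j\le\ell$, and suppose that $|A+jB|\le K|A|$. Then some nonempty $X\subseteq A$ satisfies
$$|X+\ell B|\le K^{\ell/j}|X|.\tag{1}$$
Petridis [15] showed that, for $j=1$, a single set $X$ satisfies (1) for all $\ell$.

*The bounded differences inequality* [10]. If a function $h$ on $\{0,1\}^r$ changes by at most $c$ when one coordinate changes, then for uniformly random input and $\tau>0$,
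$$\Pr[h-\mathbb Eh\ge\tau]\le e^{-2\tau^2/(rc^2)}.\tag{2}$$

## III. A Bound on the Number of Correctable Errors of Each Weight

The first lemma gives concentration on the scale $\sqrt\rho$. It views two random syndromes as opposite corners of a cube, in the manner of Enflo's comparison of diagonals and edges [5].

**Lemma 1.** Let $f:G\to\mathbb Z$ be Lipschitz, and let $x,x'$ be independent and uniform in $G$. For $\tau>0$,
$$\Pr[f(x')-f(x)\ge\tau]\le e^{-\tau^2/(2\rho)}.$$

*Proof.* Condition on $v=x+x'$, and write $v=s_1+\dots+s_\rho$ with $s_l\in S$. Given $v$, the element $x$ is uniform. It therefore has the law of $y+\sum_l z_ls_l$, where $y\in G$ and $z\in\{0,1\}^\rho$ are independent and uniform. Fix $y$ and put
$$h(z)=f\Big(y+v+\sum_l z_ls_l\Big)-f\Big(y+\sum_l z_ls_l\Big).$$
Complementing every bit of $z$ adds $v$ to both arguments. Since $v+v=0$, this changes the sign of $h$, so $\mathbb Eh=0$. Changing one bit changes $h$ by at most $2$. Apply (2), and average over $y$ and $v$. ∎

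Concentration does not by itself control a single step of growth. Plünnecke's inequality supplies that control. It plays the role that a curvature bound plays in E. Milman's passage from concentration to isoperimetry [12].

**Lemma 2.** Let $A\subseteq G$ with $0<\mu(A)\le1/2$. Put $L=\ln(1/\mu(A))$ and $g=\ln(|A+S|/|A|)$. Then
$$g\ge\frac L\rho\qquad\text{and}\qquad g^2\ge\frac L{24\rho}.$$

*Proof.* By Petridis's form of (1), there is a nonempty $X\subseteq A$ with
$$\mu(X+jS)\le e^{gj}\mu(X)\qquad\text{for all }j\ge0.\tag{3}$$
Put $L'=\ln(1/\mu(X))$, so that $L'\ge L\ge\ln2$. Taking $j=\rho$ in (3) gives $g\rho\ge L'$, which proves the first inequality.

Now take $j=\lfloor\sqrt{6\rho L'}\rfloor$. Apply Lemma 1 with $\tau=j+1$ to the Lipschitz function $f(x)=\min\{i:x\in X+iS\}$. This gives
$$\mu(X)\big(1-\mu(X+jS)\big)\le e^{-(j+1)^2/(2\rho)}\le e^{-3L'}.$$
Hence
$$\mu(X+jS)\ge1-e^{-2L'}\ge 3/4>e^{-L'/2}.$$
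By (3), $gj\ge L'/2$. Since $j\le\sqrt{6\rho L'}$, we obtain $g^2\ge L'/(24\rho)$. ∎

**Theorem 1.** Let $C$ be a binary linear code with covering radius $\rho$, and let $0<i<\rho$. Put $u=\min\{\Pr[W<i],\Pr[W>i]\}$ and $L=\ln(1/u)$. Then
$$\ln\Big(1+\frac{\Pr[W=i]}{u}\Big)\ \ge\ \max\Big\{\frac L\rho,\ \sqrt{\frac L{24\rho}}\Big\}.\tag{4}$$
In particular,
$$a_i\ \ge\ \frac1{6\sqrt\rho}\,\min\Big\{\sum_{j<i}a_j,\ \sum_{j>i}a_j\Big\}.\tag{5}$$

*Proof.* Let $A$ be the smaller of the sets $\{x:\|x\|<i\}$ and $\{x:\|x\|>i\}$. Then $0<\mu(A)=u\le1/2$. Every element of $(A+S)\setminus A$ has weight $i$, so Lemma 2 gives (4). Inequality (5) follows from $\ln(1+y)\le y$, $L\ge\ln2$, and $24/\ln2<36$. ∎

## IV. Codes Attaining the Bound

The construction has three steps. We find a Lipschitz function with the required distribution, turn it into the coset weight function of a code, and then increase the minimum distance.

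### A. Lipschitz Functions with a Given Distribution

The next lemma says that binomial distributions satisfy the reverse of (4), up to constants.

**Lemma 3.** Let $D\ge64$ and $h$ be integers with $D/4\le h\le3D/4$. Let $B$ be binomial with parameters $D$ and $\theta\in(0,1)$. Let $u$ be either $\Pr[B>h]$ or $\Pr[B<h]$, suppose that $u\le1/2$, and put $L=\ln(1/u)$. Then
$$\ln\Big(1+\frac{\Pr[B=h]}u\Big)\le50\Big(\sqrt{\frac LD}+\frac LD\Big).$$

*Proof.* Replacing $B$ by $D-B$ if necessary, assume that $u=\Pr[B>h]$. Put $x=h/D$ and
$$s=\max\Big\{0,\ \ln\frac{x(1-\theta)}{(1-x)\theta}\Big\}.$$
If $s>0$, the Chernoff bound gives $L\ge D\psi(s)$, where
$$\psi(s)=xs+\ln(1-x+xe^{-s})$$
is the relative entropy of $x$ with respect to $\theta$. We have $\psi(0)=0$ and, for $r\ge0$,
$$\psi'(r)=\frac{x(1-x)(1-e^{-r})}{1-x+xe^{-r}}\ge\frac3{32}\min\{r,1\}.$$
Hence $\psi(s)\ge\frac3{64}\min\{s^2,s\}$. Whether or not $s=0$, it follows that
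$$s\le5\sqrt{L/D}+22L/D.\tag{6}$$

Put $b_j=\Pr[B=j]$, $T=\lfloor\sqrt D\rfloor\le D/8$, and $\sigma=s+12/\sqrt D$. For $h\le j<h+T$,
$$\frac{b_j}{b_{j+1}}=\frac{(j+1)(1-\theta)}{(D-j)\theta}\le e^s\,\frac{h+T}h\cdot\frac{D-h}{D-h-T}\le e^s\Big(1+\frac4{\sqrt D}\Big)\Big(1+\frac8{\sqrt D}\Big)\le e^\sigma.$$
Since $\sigma T\ge6$,
$$u\ge b_h\sum_{l=1}^Te^{-\sigma l}=b_h\,\frac{1-e^{-\sigma T}}{e^\sigma-1}\ge\frac{b_h}{2(e^\sigma-1)}.$$
Therefore $1+b_h/u\le2e^\sigma-1\le e^{2\sigma}$. Finally, $L\ge\ln2$ gives $12/\sqrt D\le15\sqrt{L/D}$, and (6) completes the proof. ∎

**Lemma 4.** Let $D=10^4\lceil\kappa(p)\rceil$ and $\varepsilon>0$. There are a finite binary vector space $Y$, a set $\Lambda\subseteq Y$ with $0\in\Lambda$ and $D\Lambda=Y$, and a function $\phi:Y\to\{0,\dots,m\}$ with the following properties. The function $\phi$ is Lipschitz with respect to $\Lambda$, and its law on a uniform element of $Y$ is within total variation distance $\varepsilon$ of $p$.

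*Proof.* For $0\le i<m$ put $F_i=p_0+\dots+p_i$ and $h_i=D/2-i$. Since $m\le\kappa(p)$, we have $D/4\le h_i\le D/2$. Write $\Pr_\theta$ for probabilities when $B$ is binomial with parameters $D$ and $\theta$. Each upper tail used below increases continuously and strictly from $0$ to $1$ with $\theta$. We may thus define $\theta_i\in(0,1)$ by
$$\Pr\nolimits_{\theta_i}[B\ge h_i]=F_i.$$

We claim that $\theta_{i-1}\le\theta_i$ for $0<i<m$. The choice of $D$ gives $L_i/D\le10^{-4}\min\{g_i,g_i^2\}$, and hence
$$50\big(\sqrt{L_i/D}+L_i/D\big)\le g_i.\tag{7}$$
There are two cases.

1. Suppose that $u_i=F_{i-1}=\Pr_{\theta_{i-1}}[B>h_i]$. Lemma 3 and (7) give $\Pr_{\theta_{i-1}}[B=h_i]\le p_i$. Thus
$$\Pr\nolimits_{\theta_{i-1}}[B\ge h_i]\le F_i=\Pr\nolimits_{\theta_i}[B\ge h_i].$$
2. Suppose that $u_i=1-F_i=\Pr_{\theta_i}[B<h_i]$. Lemma 3 and (7) give $\Pr_{\theta_i}[B=h_i]\le p_i$. Thus
$$\Pr\nolimits_{\theta_i}[B>h_i]\ge F_{i-1}=\Pr\nolimits_{\theta_{i-1}}[B>h_i].$$

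In both cases the claim follows.

Let $Y=(\mathbb F_2^M)^D$, and let $\Lambda$ consist of the vectors with at most one nonzero block. Then $D\Lambda=Y$. Assign to the elements of $\mathbb F_2^M$ the values $0,2^{-M},\dots,1-2^{-M}$ in any order. For $i<m$, let $A_i$ be the set of $y\in Y$ having at least $h_i$ blocks of value less than $\theta_i$. Put $A_m=Y$.

Since $h_i=h_{i-1}-1$ and $\theta_i\ge\theta_{i-1}$, we have $A_{i-1}+\Lambda\subseteq A_i$. This also holds trivially for $i=m$. Hence $\phi(y)=\min\{i:y\in A_i\}$ is Lipschitz, and $\{\phi\le i\}=A_i$. As $M\to\infty$, the density of $A_i$ tends to $F_i$ for each $i<m$. A large $M$ therefore suffices. ∎

### B. From Functions to Codes

The next lemma uses a family of mutually independent partitions of a set. The set can be covered only by taking all the parts of one partition. Such systems are familiar from hardness proofs for set cover [6], [9].

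**Lemma 5.** Let $Y$ be a finite binary vector space, and let $0\in\Lambda\subseteq Y$. Let $\Phi:Y\to\{1,2,\dots\}$ be Lipschitz with respect to $\Lambda$, and suppose that $y\in\Phi(y)\Lambda$ for every $y$. For every $\varepsilon>0$ there is a binary linear code with covering radius $\max\Phi$ for which the law of $W$ is within total variation distance $\varepsilon$ of the law of $\Phi$ on a uniform element of $Y$.

*Proof.* Take $M\ge2$ and put
$$\Omega=\prod_{y\in Y}\{1,\dots,\Phi(y)\},\qquad Z=(\mathbb F_2^M)^\Omega.$$
Let $U_{y,j}\subseteq Z$ consist of the vectors whose block at $\omega$ is zero whenever $\omega_y\ne j$. For each $y$,
$$Z=U_{y,1}\oplus\dots\oplus U_{y,\Phi(y)}.\tag{8}$$
Write $y=\lambda_{y,1}+\dots+\lambda_{y,\Phi(y)}$ with $\lambda_{y,j}\in\Lambda$. In $G=Z\times Y$, take
$$S=\{0\}\cup\bigcup_{y,j}\big(U_{y,j}\times\{\lambda_{y,j}\}\big).$$
By (8), $S$ spans $G$, and $\|(z,y)\|\le\Phi(y)$ for every $(z,y)$.

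We show that equality holds if every block of $z$ is nonzero. Write $(z,y)$ as a sum of $w$ nonzero elements of $S$. Label each summand with a pair $(y',j)$ such that it lies in $U_{y',j}\times\{\lambda_{y',j}\}$.

Suppose that for every $y'$ some label $(y',j(y'))$ is unused. Then every summand vanishes in the block $\omega=(j(y'))_{y'\in Y}$, contrary to the assumption on $z$. Hence there is a $y'$ for which all $\Phi(y')$ labels are used.

Choose one summand with each of these labels. Their second components add up to $y'$. The second components of the other $w-\Phi(y')$ summands lie in $\Lambda$ and add up to $y+y'$. The Lipschitz property gives
$$\Phi(y)\le\Phi(y')+\big(w-\Phi(y')\big)=w,$$
as required.

The covering radius is therefore $\max\Phi$. The proportion of $z$ with a zero block is at most $|\Omega|2^{-M}$, which is less than $\varepsilon$ for large $M$. ∎

### C. Increasing the Minimum Distance

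We couple the code just obtained with a random code in which almost all cosets have the same weight. The probabilistic estimates are the usual ones for packing and covering by linear codes [4].

**Lemma 6.** Let $C_0$ have length $n_0$, redundancy $r_0$, and covering radius $\rho_0$. Let $1\le d\le N$, and put
$$\beta_j=\sum_{i\le j}\binom Ni,\qquad\eta=\sqrt{\frac d{N-d+1}},\qquad\gamma=6\cdot2^{n_0}\eta.$$
If $\gamma<1/2$, there is a binary linear code $C$ of length $n_0+N$ such that:

1. every nonzero codeword has weight at least $d$;
2. the covering radius is at most $\rho_0+2d$;
3. the redundancy is at most $r_0+\log_2\beta_d$;
4. the law of $W-d$ is within total variation distance $\gamma$ of the coset weight distribution of $C_0$.

*Proof.* For $1\le i\le d$ we have $\binom N{i-1}\le\eta^2\binom Ni$, so $\beta_{d-1}\le\eta^2\beta_d$. Choose the integer $r$ with
$$\sqrt{\beta_{d-1}\beta_d}\le2^r<2\sqrt{\beta_{d-1}\beta_d}.$$
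Then $\beta_{d-1}2^{-r}\le\eta$ and $2^r/\beta_d\le2\eta<1$.

Let $H_0$ be a full-rank parity check matrix of $C_0$. Let $R$ and $H_1$ be independent uniformly random matrices of sizes $r\times n_0$ and $r\times N$. Define $C$ by the parity check matrix
$$H=\begin{pmatrix}H_0&0\\R&H_1\end{pmatrix}.$$
For $z\in\mathbb F_2^r$, let $W_1(z)$ be the least weight of a solution of $H_1x=z$, or $\infty$ if there is none.

Take $z$ uniform and independent of $H_1$. The events $H_1x=z$, for different $x$, are pairwise independent and have probability $2^{-r}$. The union bound gives $\Pr[W_1(z)<d]\le\eta$. Chebyshev's inequality gives $\Pr[W_1(z)>d]\le2^r/\beta_d\le2\eta$. By Markov's inequality, with probability at least $1/2$ the matrix $H_1$ satisfies
$$|\{z:W_1(z)\ne d\}|\le6\eta\,2^r.\tag{9}$$

The expected number of nonzero pairs $(e,x)$ with $Re+H_1x=0$ and with $x$ of weight less than $d$ is at most $2^{n_0}\eta<1/2$. We can therefore fix $R$ and $H_1$ so that (9) holds and there is no such pair. This proves property 1, and property 3 follows from $2^r\le\beta_d$.

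By (9), more than half of all $z$ have $W_1(z)=d$. Every element of $\mathbb F_2^r$ is a sum of two such vectors, so $W_1\le2d$ everywhere. In particular, $H$ has full rank. Writing $w(e)$ for Hamming weight, we have
$$\|(y,z)\|=\min_{e:\,H_0e=y}\big(w(e)+W_1(z+Re)\big),$$
which proves property 2. By (9) again, all but a proportion $\gamma$ of the vectors $z$ satisfy $W_1(z+Re)=d$ for all $2^{n_0}$ vectors $e$. For those $z$, the weight of $(y,z)$ is $d$ plus the weight of the coset of $C_0$ with syndrome $y$. This proves property 4. ∎

### D. The Characterization

Let $\rho^*(p,d)$ be the least integer $\rho$ with the following property: for every $\varepsilon>0$, some binary linear code with minimum distance at least $d$ and covering radius at most $\rho$ $\varepsilon$-realizes $p$.

**Theorem 2.** There is an absolute constant $c$ such that, for every probability vector $p=(p_0,\dots,p_m)$ with $m\ge1$ and positive entries, and every $d\ge1$,
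$$\frac{\kappa(p)+d}{29}\le\rho^*(p,d)\le c\,\big(\kappa(p)+d\big).$$

*Proof.* Take $D$, $Y$, $\Lambda$, and $\phi$ from Lemma 4 with error $\varepsilon/3$. Since $D\Lambda=Y$, Lemma 5 applies to $\Phi=D+\phi$. With error $\varepsilon/3$, it gives a code $C_0$ of covering radius at most $D+m$. Apply Lemma 6 with $N$ so large that $\gamma<\min\{\varepsilon/3,1/2\}$ and the resulting code has positive dimension. That code $\varepsilon$-realizes $p$, has minimum distance at least $d$, and has covering radius at most $D+m+2d$. This proves the upper bound.

For the lower bound, put $\rho=\rho^*(p,d)$. Consider a code that $\varepsilon$-realizes $p$ with translation $s$ and covering radius at most $\rho$, where $\varepsilon<\min_i p_i$. All the coset weights $s,\dots,s+m$ occur, so $1\le m\le\rho$. Apply (4) at weight $s+i$ for $0<i<m$, and let $\varepsilon\to0$. We obtain
$$L_i/g_i\le\rho,\qquad L_i/g_i^2\le24\rho.$$
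Hence $\kappa(p)\le25\rho$. Also $\rho\ge\lfloor(d-1)/2\rfloor$, so $d\le2\rho+2\le4\rho$. ∎

**Corollary 1.** For binary linear codes the following hold.

1. If $0\le i<j<\ell\le\rho$, then $a_j\ge\min\{a_i,a_\ell\}/(6\sqrt\rho)$.
2. For every $d$ and every $0<\tau\le1/3$, some code with minimum distance at least $d$ and covering radius $O(\tau^{-2}+d)$ has $a_j\le4\tau\min\{a_{j-1},a_{j+1}\}$ for some $0<j<\rho$.
3. For every $d$ and $h\ge1$, some code with minimum distance at least $d$ and covering radius $O(h+d)$ has at least $h$ strict local minima in the interior of $(a_0,\dots,a_\rho)$.

*Proof.* Part 1 follows from (5).

For part 2, take $p=((1-\tau)/2,\ \tau,\ (1-\tau)/2)$. Then $L_1\le\ln3$ and $g_1\ge\tau$, so $\kappa(p)=O(\tau^{-2})$. Also $p_1\le3\tau p_0=3\tau p_2$. Apply Theorem 2 with small $\varepsilon$.

For part 3, take $m=2h$, with $p_{2j}$ proportional to $2\cdot3^j$ and $p_{2j+1}$ proportional to $3^j$. Each odd index is a strict local minimum. We have $u_i\le\sum_{j<i}p_j\le\frac72p_i$, so $g_i\ge\ln(9/7)$. Since $L_i=O(h)$, it follows that $\kappa(p)=O(h)$. Again apply Theorem 2 with small $\varepsilon$. ∎

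Arbitrary shapes are not confined to codes whose relative distance tends to zero. Let $H_2$ denote the binary entropy function.

**Theorem 3.** For every $p$ and $\varepsilon>0$ there is a $\delta_0>0$ with the following property. For each fixed $0<\delta<\delta_0$ and all large $n$, some binary linear code of length $n$, minimum distance at least $\delta n$, and rate at least $1-H_2(\delta)-o(1)$ $\varepsilon$-realizes $p$.

*Proof.* Fix a code $C_0$ that $(\varepsilon/2)$-realizes $p$. Apply Lemma 6 with $N=n-n_0$ and $d=\lceil\delta n\rceil$. As $n\to\infty$, $\eta$ tends to $\sqrt{\delta/(1-\delta)}$. Hence $\gamma<\min\{\varepsilon/2,1/2\}$ for all large $n$ if $\delta_0<1/2$ is small enough. The redundancy is at most $r_0+\log_2\beta_d=(H_2(\delta)+o(1))n$. ∎

### Remarks

Unimodality already fails at covering radius six. In Lemma 5, take $Y=\mathbb F_2^6$ and let $\Lambda$ be the set of vectors of weight at most one. Let $\Phi(y)$ be $4$, $5$, or $6$ according as the weight of $y$ is less than, equal to, or greater than $3$. The proportions of cosets of weights $4,5,6$ then tend to $22/64$, $20/64$, $22/64$.

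The smallness of $\delta$ in Theorem 3 reflects the monotone error structure. That structure gives $a_{i+1}/a_i\le(n-i)/(i+1)$, so a steep rise is possible only where $i/n$ is small.

## V. The Exact Exponents for Fixed Weights

Theorem 2 allows a translation and loses a constant factor in the covering radius. Neither loss is needed if we ask only for the exponents of the numbers $V_i$ of correctable errors of weight at most $i$.

Applying (1) with $A=iS$ and $B=S$, and using $|\ell S|\le|X+\ell S|$, gives
$$V_\ell\le V_i\Big(\frac{V_{i+j}}{V_i}\Big)^{\ell/j}\qquad(i\ge0,\ 1\le j\le\ell).\tag{10}$$
Since $|E_\ell^1(C)|\ge\binom n\ell-V_\ell$, this bounds the number of uncorrectable errors from below in terms of counts at smaller weights. The next theorem shows that, at the level of exponents, these inequalities and monotonicity are the only relations among the $V_i$.

**Theorem 4.** Fix $m\ge1$ and real numbers $\alpha_0=0,\ \alpha_1=1,\ \alpha_2,\dots,\alpha_m$. The following are equivalent.

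1. There is a sequence of binary linear codes with $d\ge3$ and $n\to\infty$ such that $V_i=n^{\alpha_i+o(1)}$ for $1\le i\le m$.
2. The sequence $(\alpha_i)$ is nondecreasing, and
$$\alpha_{i+j}\ge\Big(1-\frac j\ell\Big)\alpha_i+\frac j\ell\,\alpha_\ell\qquad(i\ge0,\ j\ge1,\ i+j<\ell\le m).\tag{11}$$
3. There is a sequence of binary linear codes with $d\ge3$, $n\to\infty$, and covering radius at most $m$ such that $V_i=\Theta(n^{\alpha_i})$ for $1\le i\le m$.

*Proof.* Statement 3 implies statement 1. Statement 1 implies statement 2 by (10) and $V_i\le V_{i+1}$. We assume statement 2 and construct the codes. Implied constants may depend on $m$ and $\alpha$, but not on the parameter $M$.

Put $\Delta_l=\alpha_l-\alpha_{l-1}\ge0$ and $\Omega=\prod_{h=1}^m\{1,\dots,h\}$. Let $G$ be a direct sum of binary spaces $G_{l,\omega}$, for $1\le l\le m$ and $\omega\in\Omega$, where
$$\dim G_{l,\omega}=\lfloor M\Delta_l/m!\rfloor.$$
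For $1\le j\le h\le m$ define
$$U_{h,j}=\bigoplus_{l\le h}\ \bigoplus_{\omega:\,\omega_h=j}G_{l,\omega},\qquad S=\bigcup_{h,j}U_{h,j}.$$
The spaces $U_{m,1},\dots,U_{m,m}$ sum to $G$, so $S$ defines a code of covering radius at most $m$. For large $M$ it has positive dimension, and $d\ge3$.

The set $iS$ is the union of the sums of at most $i$ of the subspaces $U_{h,j}$. There are $O(1)$ such sums. It is therefore enough to show that their largest dimension is $M\alpha_i+O(1)$, for each $1\le i\le m$. Indeed, this gives $V_i=\Theta(2^{M\alpha_i})$, and $n+1=V_1=\Theta(2^M)$.

The sum $U_{i,1}+\dots+U_{i,i}$ has dimension $M\alpha_i+O(1)$, which gives the lower estimate.

For the upper estimate, take a sum containing $n_h$ distinct subspaces with first index $h$. Put $N_h=n_1+\dots+n_h$, and suppose that $N_m\le i$. For a given $l$, the proportion of $\omega$ for which $G_{l,\omega}$ is not selected is $\prod_{h\ge l}(1-n_h/h)$. Hence the sum has dimension $Mv_m+O(1)$, where $v_0=0$ and
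$$v_h=\sum_{l\le h}\Delta_l\Big(1-\prod_{l\le r\le h}\Big(1-\frac{n_r}r\Big)\Big).$$
This definition gives $\alpha_h-v_h=(1-n_h/h)(\alpha_h-v_{h-1})$, that is,
$$v_h=\Big(1-\frac{n_h}h\Big)v_{h-1}+\frac{n_h}h\,\alpha_h.\tag{12}$$

We prove by induction that $v_h\le\alpha_{N_h}$, starting from $N_0=0$. If $n_h=0$, then $v_h=v_{h-1}$ and $N_h=N_{h-1}$. If $N_h\ge h$, then $v_h\le\alpha_h\le\alpha_{N_h}$. In the remaining case, $n_h\ge1$ and $N_{h-1}+n_h<h$. Then (12), the induction hypothesis, and (11) give
$$v_h\le\Big(1-\frac{n_h}h\Big)\alpha_{N_{h-1}}+\frac{n_h}h\,\alpha_h\le\alpha_{N_h}.$$
Thus $v_m\le\alpha_{N_m}\le\alpha_i$, which completes the proof. ∎

Inequalities of the form (11) also underlie the analysis of the greedy algorithm for maximum coverage [13]. The subspaces above come from a coverage problem whose optimum with $i$ sets is $\alpha_i$ for every $i$ at once.

For $m=3$, the conditions are
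$$1\le\alpha_2\le2,\qquad \alpha_2\le\alpha_3\le\min\{3\alpha_2-2,\ 3\alpha_2/2\},$$
in agreement with Ruzsa's result [17]. For example, $(\alpha_1,\alpha_2,\alpha_3)=(1,4/3,2)$ gives codes with $a_1a_3/a_2^2=\Theta(n^{1/3})$.

Since (1) holds in every abelian group, Theorem 4 also determines the possible exponents of $|A|,|2A|,\dots,|mA|$, relative to $|A|\to\infty$, when $A$ ranges over finite subsets of arbitrary abelian groups.

## VI. Concluding Remarks

The coset weight distribution of a binary linear code obeys the isoperimetric inequality (4). Up to translation, approximation, and a constant factor in the covering radius, this inequality and the number of distinct weights are the only restrictions on its shape, even when a minimum distance of order at most $\rho$ is required. For a fixed number of weights and the class of codes with $d\geq3$, Plünnecke's inequalities and monotonicity describe the exponents of the cumulative counts exactly.

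These results say which counts are possible. They do not compute the counts of a given code, a task that is NP-hard already for the weight of a single coset [11]. The codes constructed here are long, and we have not optimized their lengths or the constants. It remains open to determine the possible shapes at a prescribed rate, the best constant in (5), and the analogue of Theorem 4 for a prescribed minimum distance $d\ge5$.

## References

[1] K. Adiprasito, J. Huh, and E. Katz, "Hodge theory for combinatorial geometries," *Ann. of Math.*, vol. 188, pp. 381–452, 2018.

[2] L. Babai and M. Szegedy, "Local expansion of symmetrical graphs," *Combin. Probab. Comput.*, vol. 1, pp. 1–11, 1992.

[3] P. Charpin, T. Helleseth, and V. A. Zinoviev, "The coset distribution of triple-error-correcting binary primitive BCH codes," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1727–1732, 2006.

[4] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, *Covering Codes*, North-Holland, 1997.

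[5] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Ark. Mat.*, vol. 8, pp. 103–105, 1969.

[6] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, pp. 634–652, 1998.

[7] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *J. Combin. Theory*, vol. 1, pp. 385–393, 1966.

[8] T. Helleseth, T. Kløve, and V. Levenshtein, "Error-correction capability of binary linear codes," *IEEE Trans. Inform. Theory*, vol. 51, pp. 1408–1423, 2005.

[9] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, pp. 960–981, 1994.

[10] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, pp. 148–188, 1989.

[11] E. R. Berlekamp, R. J. McEliece, and H. C. A. van Tilborg, "On the inherent intractability of certain coding problems," *IEEE Trans. Inform. Theory*, vol. 24, pp. 384–386, 1978.

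[12] E. Milman, "Isoperimetric and concentration inequalities: Equivalence under curvature lower bound," *Duke Math. J.*, vol. 154, pp. 207–239, 2010.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, vol. 14, pp. 265–294, 1978.

[14] W. W. Peterson and E. J. Weldon, Jr., *Error-Correcting Codes*, 2nd ed., MIT Press, 1972.

[15] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, pp. 721–733, 2012.

[16] H. Plünnecke, "Eine zahlentheoretische Anwendung der Graphentheorie," *J. Reine Angew. Math.*, vol. 243, pp. 171–183, 1970.

[17] I. Z. Ruzsa, "Sumsets and structure," in *Combinatorial Number Theory and Additive Group Theory*, Birkhäuser, pp. 87–210, 2009.

[18] J. B. Shearer and M. E. Watkins, "Counterexamples to two conjectures about distance sequences," *Discrete Math.*, vol. 66, pp. 289–298, 1987.

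[19] K. Yasunaga and T. Fujiwara, "Uncorrectable errors of weight half the minimum distance for binary linear codes," in *Proc. IEEE Int. Symp. Inform. Theory*, 2008, arXiv:0804.4042.
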